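# The Price of Low Temperature: Optimal Off-Policy Rates for the Smoothed Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

SBEED (Dai et al., 2018) learns a smoothed value function from one off-policy sample path without a coverage assumption. Its error bound does not vanish as the path grows, and it depends on the quality of a dual function class. We determine how far such a guarantee can be improved under uniform exploration. For temperature $\lambda$, discount factor $\gamma$ and rewards in $[0,1]$, let $p_*>1$ solve

$$p-\frac1p+2\log p=\frac1{\lambda(1-\gamma)}.$$

As $\gamma\to1$ with the right side fixed, the optimal exponents in the path length $T$ are $1/\max\{2,p_*\}$ for value estimation and $1/p_*$ for policy learning. The lower bound holds with two actions, known transitions and an exact dual class. The upper bound holds for every $\gamma$ and asks only that the primal class be realizable. It follows from an explicit divergence in which the smoothed Bellman optimality operator is a $\gamma$-contraction under the behavior distribution.

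## 1 Introduction

In batch reinforcement learning, an agent must find a good policy from data collected by a different one. The Bellman operator contracts in the supremum norm, whereas data only measure averages under the behavior distribution. For on-policy evaluation this causes no conflict, since the operator also contracts in $L_2$ of that distribution (Tsitsiklis and Van Roy, 1997). For control it need not, and analyses usually add two assumptions:

- *coverage*: the data must visit the states that other policies visit;
- *completeness*: a function class must represent the Bellman backup of every candidate solution.

Dai et al. (2018) proposed SBEED, which smooths the Bellman equation by entropy and solves it as a saddle-point problem. Their analysis is unusual in that it assumes no coverage. It bounds the squared value error by approximation errors, the smoothing bias, an optimization error, a statistical term of order $T^{-1/2}$, and the term $16\lambda^2C_\pi^2$, where $C_\pi$ bounds $|\log\pi^*_\lambda|$. This last term does not decrease with $T$. Nor does it vanish with $\lambda$, because $\lambda C_\pi$ is at least the largest action gap of the smoothed problem. It is therefore natural to ask what rate smoothing supports on its own.

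**Contributions.** We show that the answer is governed by the range of the values in units of the temperature. Define

$$B:=\frac1{\lambda(1-\gamma)},\qquad \Lambda(p):=p-\frac1p+2\log p,\qquad p_*:=\Lambda^{-1}(B).$$

- For every $p<p_*$ and all $\gamma$ close enough to 1, every learner has value error and regret $\Omega\big((\log|\mathcal F|/((1-\gamma)T))^{1/p}\big)$ on some instance with a realizable class $\mathcal F$. Completeness does not help.
- For every $p>p_*$, the smoothed Bellman operator is a $\gamma$-contraction in a divergence comparable to $\mathbb E|f-g|^p$ under the behavior distribution, in every MDP.
- SBEED attains the optimal exponents with a dual class built from pairs of primal functions, which need not approximate any Bellman error. When $p_*\ge2$, a small change to the objective also matches the lower bound on the value error in its dependence on the horizon.

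In particular, a squared error of order $T^{-1/2}$ is attainable when $B<15/4+4\log2$, and in general is not when $B$ is larger. The corresponding threshold for the fast rate $1/T$ is $3/2+2\log 2$.

## 2 Preliminaries

We consider an MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with rewards in $[0,1]$, where $\mathcal A$ is a finite set or a bounded interval. The behavior policy $\pi_b$ is uniform on $\mathcal A$. Entropy smoothing then differs from a KL penalty towards $\pi_b$ only by a known constant in the values, and we use the KL form. In that form, our upper bounds hold for any $\pi_b$.

From now on, **rewards and values are measured in units of $\lambda$**. Thus rewards lie in $[0,(1-\gamma)B]$. For $f:\mathcal S\times\mathcal A\to[0,B]$, let

$$V_f(s):=\log\mathbb E_{a\sim\pi_b}e^{f(s,a)},\qquad \pi_f:=\pi_b\,e^{f-V_f},\qquad \mathcal Tf:=R+\gamma PV_f .$$

The operator $\mathcal T$ preserves the range $[0,B]$. Its fixed point $Q^*$ gives the optimal smoothed value $V^*=V_{Q^*}$ and policy $\pi^*=\pi_{Q^*}$. The smoothed value of a policy is

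$$V^\pi(s):=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\Big(r_t-\log\frac{\pi(a_t|s_t)}{\pi_b(a_t|s_t)}\Big)\Bigm| s_0=s\Big].$$

The data are one path $(s_t,a_t,r_t,s_{t+1})_{t=1}^T$ generated by $\pi_b$. A primal pair $(V,\pi)$ of SBEED corresponds to the function $f=V+\log(\pi/\pi_b)$, and its temporal consistency error is

$$\Delta_t(f):=r_t+\gamma V_f(s_{t+1})-f(s_t,a_t).$$

Let $\mu$ be a stationary state distribution of $\pi_b$. Norms $\|\cdot\|_p$ are taken under $\mu$ or $\mu\pi_b$. The *regret* of $\pi$ is $\|V^*-V^\pi\|_1$. The norm $\|\gamma PV-V\|_2$ used by Dai et al. lies between $(1-\gamma)\|V\|_2$ and $(1+\gamma)\|V\|_2$, so it has the same rate exponents as $\|V\|_2$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p$ and $B$.

## 3 A Doubly Convex View of the Smoothed Bellman Equation

A smoothed backup takes two averages. It averages $V$ over next states, and it averages $e^Q$ over actions. Both are averages under the law of the data. A divergence that is convex both in the values and in their exponentials therefore passes through a backup by Jensen's inequality. This section constructs one. Proofs are in Appendix A.

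### 3.1 The Divergence

Fix $p>p_*$ and let $q:=p/(p-1)$.

**Proposition 1 (Weight).** *There is a positive $C^2$ function $h$ on $[0,B]$ such that $h''<0$ and $Y\mapsto Y^qh(\log Y)$ is concave on $[1,e^B]$.*

For $x,y\in[0,B]$, define

$$\psi(x,y):=\frac{(y-x)_+^p}{h(y)^{p-1}}.$$

Then $\psi(x,y)+\psi(y,x)$ lies between $c|x-y|^p$ and $C|x-y|^p$.

**Proposition 2 (Double convexity).** *The function $\psi$ is convex in $(x,y)$ and convex in $(e^x,e^y)$. Consequently, for $r\in[0,(1-\gamma)B]$ and $f,g$ with values in $[0,B]$,*

$$\psi(r+\gamma x,r+\gamma y)\le\gamma\,\psi(x,y),\tag{1}$$

$$\psi\big(V_f(s),V_g(s)\big)\le\mathbb E_{a\sim\pi_b}\,\psi\big(f(s,a),g(s,a)\big).\tag{2}$$

### 3.2 Contraction and Coverage

**Theorem 3 (Off-policy contraction).** *In every MDP, for all $f,g$ with values in $[0,B]$,*

$$\mathbb E_{\mu\pi_b}\,\psi(\mathcal Tf,\mathcal Tg)\le\gamma\,\mathbb E_{\mu\pi_b}\,\psi(f,g).$$

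The same weight limits how far the optimal policy can move away from the data. Let $d^\pi$ be the normalized discounted state occupancy of $\pi$ started from $\mu$, and let $d^*:=d^{\pi^*}$.

**Proposition 4 (Coverage).** *In every MDP, $\mathbb E_{d^*}k\le C\|k\|_p$ for all $k:\mathcal S\to[0,\infty)$.*

**Remark (Other behavior policies).** Suppose the smoothing is unchanged, but the data come from a policy that is at least $1/K$ times the uniform one. For $j\ge1$, the function $\psi^j$ is also doubly convex. The proof of Theorem 3 then shows that it contracts by the factor $K\gamma^j$, which is below 1 for large $j$. We do not claim that the resulting order $jp$ is optimal.

## 4 Bellman Error Embedding without Completeness

Theorem 3 suggests testing the consistency error against the gradient of the divergence. The following version of $\psi$ also controls the variance of these tests.

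**Proposition 5 (Self-bounding).** *Let $p>p_*$ and $p\ge2$. For a sufficiently small $\kappa=\kappa(p,B)>0$, the function $G:=-\log(1-\kappa\psi)$ satisfies*

$$\kappa\psi\le G\le1,\qquad |\nabla G|^2\le G,\qquad B|\nabla G|\le\tfrac12,$$

*and, for all $z,z'\in[0,B]^2$,*

$$G(z')\ge G(z)+\nabla G(z)\cdot(z'-z)+|\nabla G(z)|^2\,|z'-z|^2.\tag{3}$$

Given a finite primal class $\mathcal F$, define the dual class

$$\mathcal H:=\big\{(s,a)\mapsto-\partial_iG\big(f(s,a),g(s,a)\big)\;:\;f,g\in\mathcal F,\ i\in\{1,2\}\big\}.$$

Writing $\nu_t=\nu(s_t,a_t)$, the estimator is

$$\hat f\in\arg\min_{f\in\mathcal F}\ \max_{\nu\in\mathcal H}\ L(f;\nu),\qquad L(f;\nu):=\sum_{t=1}^T\Big[\nu_t\Delta_t(f)-\nu_t^2\Delta_t(f)^2\Big].\tag{4}$$

**Remark (Connection to SBEED).** The SBEED objective is $L^0(f;\nu)=\sum_t[2\nu_t\Delta_t(f)-\nu_t^2]$. Up to scaling, (4) differs only in weighting the dual penalty by the squared residual. We analyze both objectives. In either case the dual function only has to separate two candidates, and it need not fit a Bellman error.

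## 5 Theoretical Analysis

We first give the lower bound, then the upper bound, and finally the exponents that they determine. Proofs are in Appendices B and C.

**Assumption 1 (Realizability).** $\mathcal F$ is a finite class of functions with values in $[0,B]$, and $Q^*\in\mathcal F$.

**Assumption 2 (Sample path).** The sequence $(s_t,a_t)$ is stationary with marginal $\mu\pi_b$, and its $\beta$-mixing coefficients $\beta_k$ decay exponentially.

### 5.1 Lower Bound

**Theorem 6 (Lower bound).**

*(a) Let $1<p<p_*$. There are $\gamma_0<1$ and $c>0$, depending only on $p$ and $B$, with the following property. For all $\gamma\ge\gamma_0$, all integers $D\ge1$ and all $T\ge D/(1-\gamma)$, there is a family of $2^D$ finite MDPs with two actions such that:*

1. *they share one transition kernel, have deterministic rewards, and satisfy Assumption 2 with $\beta_k\le e^{-c(1-\gamma)k}$;*
2. *one class $\mathcal F$ of size $2^D$ satisfies Assumption 1 for all of them;*
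3. *one class of $3^D$ functions contains $\mathcal Tf-f$ for every $f\in\mathcal F$ and every MDP in the family;*
4. *every learner, even one that knows the family, has outputs $\hat V$ and $\hat\pi$ for which both*

$$\max_{M}\mathbb E\|\hat V-V^*\|_1\quad\text{and}\quad\max_M\mathbb E\|V^*-V^{\hat\pi}\|_1\quad\text{are at least}\quad c\Big(\frac{D}{(1-\gamma)T}\Big)^{1/p}.$$

*(b) With action set $[0,1]$, the same conclusions hold for any fixed $\gamma\in(0,1)$, any $u\in(0,B)$ and any*

$$0<p<\frac{(1-\gamma)(B-u)}{\log(1/\gamma)-\log(1-e^{-u})},$$

*with $c$ depending also on $\gamma$ and $u$.*

The instance in (a) alternates a lottery with a controlled random walk. Losing the lottery lowers the value slightly. The agent then steers the walk back up to the previous value, at a small risk of ruin. Each round leaves the value unchanged but multiplies the likelihood ratio between $\pi^*$ and $\pi_b$ by a fixed factor. After many rounds, $\pi^*$ reaches states that the data almost never contain.

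### 5.2 Statistical Error

**Theorem 7 (Upper bound).** *Let Assumptions 1 and 2 hold, let $\gamma\in(0,1)$ and $p>p_*$, and build $G$ with the exponent $\bar p:=\max\{p,2\}$. Let $\delta\in(0,1)$, let $\tau\le T$ be a positive integer with $T\beta_\tau\le\delta$, and put*

$$\epsilon_T:=\Big(\frac1{1-\gamma}+\tau\Big)\frac{\log(4|\mathcal F|^2/\delta)}{T}.$$

*With probability at least $1-5\delta$, the estimator (4) satisfies*

$$\|V_{\hat f}-V^*\|_{\bar p}\le C\,\epsilon_T^{1/\bar p},\qquad \|V^*-V^{\pi_{\hat f}}\|_1\le\frac{C}{(1-\gamma)^2}\,\epsilon_T^{1/p}.$$

*The same holds for the SBEED objective $L^0$ with dual class $(1-\gamma)\mathcal H$, after replacing $1/(1-\gamma)$ by $1/(1-\gamma)^2$ in $\epsilon_T$.*

The constants do not depend on the numbers of states or actions. On the instances of Theorem 6, one can take $\tau=O(\log(T/\delta)/(1-\gamma))$. For $p_*\ge2$, the two bounds on the value error therefore agree in $T$, $\log|\mathcal F|$ and the horizon, up to logarithms and an arbitrarily small change in $p$.

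### 5.3 The Optimal Exponents

Let $\alpha_V(\gamma,B)$ be the supremum of all $\alpha$ with the following property. For each class size and each exponential mixing bound, some learner has $\mathbb E\|\hat V-V^*\|_2=O(T^{-\alpha})$ uniformly over the instances that satisfy Assumptions 1 and 2. Define $\alpha_\pi(\gamma,B)$ in the same way for the regret.

**Corollary 8 (Optimal exponents).** *For every $B>0$ and $\gamma\in(0,1)$,*

$$\alpha_V(\gamma,B)\ge\frac1{\max\{2,p_*\}},\qquad \alpha_\pi(\gamma,B)\ge\frac1{p_*}.$$

*Both inequalities become equalities in the limit $\gamma\to1$.*

*Proof.* The inequalities follow from Theorem 7 with $\delta=1/T$, since both errors are bounded. The limits follow from Theorem 6(a) and from $\alpha_V\le1/2$. The latter holds because a one-state MDP contains the problem of estimating a Bernoulli mean. ∎

The table lists the resulting rates, up to arbitrarily small changes in the exponent.

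| $B=1/(\lambda(1-\gamma))$ | $p_*$ | squared value error | regret |
|---|---|---|---|
| less than $3/2+2\log2\approx2.89$ | between 1 and 2 | $T^{-1}$ | $T^{-1/p_*}$ |
| $15/4+4\log2\approx6.52$ | 4 | $T^{-1/2}$ | $T^{-1/4}$ |
| $9.9+2\log10\approx14.51$ | 10 | $T^{-1/5}$ | $T^{-1/10}$ |
| large | $B-2\log B+o(1)$ | $T^{-2/p_*}$ | $T^{-1/p_*}$ |

**Remark (Fixed discount).** Fix $\gamma$, let $\lambda\to0$, and take $u=\log B$ in Theorem 6(b). Since $(1-\gamma)/\log(1/\gamma)\ge\gamma$, both exponents lie between $1/p_*$ and $(1+o(1))/(\gamma p_*)$. With continuous actions, the exponent of the optimal rate is thus proportional to the temperature.

**Remark (Coverage threshold).** Proposition 4 is also sharp. The norm $\|d^*/\mu\|_q$ is bounded over all MDPs and discount factors if $q<p_*/(p_*-1)$, and it is unbounded if $q>p_*/(p_*-1)$ (Appendix B.3). For $\chi^2$-coverage of $\pi^*$, the threshold is $B=3/2+2\log2$.

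## 6 Related Work

The closest work is Liu (2026), on offline KL-regularized learning with stochastic transitions. It observes that the likelihood ratio of the optimal policy can be unbounded while the reference policy still covers path events up to a power law. It obtains a sample size polynomial in the inverse accuracy when the temperature is at least $1.4$ times the horizon, and shows that a polynomial loss is sometimes unavoidable. The power-law phenomenon is due to that paper. To our knowledge, the formula for $p_*$, the contraction theorem, and the matching rates at all temperatures under realizability alone are new.

Touati and Vincent (2020) sharpened the analysis of SBEED under coverage and completeness, in the line of Antos et al. (2008) and Chen and Jiang (2019). Uehara et al. (2023) replace completeness by a realizable dual function and partial coverage. Van der Laan and Kallus (2025) prove local contraction of soft fitted iteration in an occupancy-weighted norm, and make it global by annealing from a high temperature. Their method estimates occupancy ratios and assumes an interpolation inequality for the class. Yang et al. (2026) study soft residual minimization in weighted $L_p$ norms. Without smoothing, realizability and coverage together do not suffice for efficient learning (Foster et al., 2022), and this persists for policy evaluation from trajectories (Jia et al., 2024).

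Several of our tools are borrowed. Building tests from pairs of candidates is the idea of Xie and Jiang (2021), who need a strong coverage condition. Proving a sharp martingale inequality through a function with two concavity properties is the method of Burkholder (1984). Proposition 4 resembles the reverse Hölder inequalities for exponential martingales (Kazamaki, 1994). The quadratic penalty in (4) follows the second-order bounds of Cesa-Bianchi et al. (2007). The lower bound places the lottery and the walk inside a standard combination lock and applies Assouad's method.

## 7 Conclusion

Entropy smoothing makes off-policy control learnable without coverage or completeness, at a rate whose exponent is set by $p-1/p+2\log p=1/(\lambda(1-\gamma))$. The exponent is exact for long horizons. We have not determined it exactly at a fixed discount factor, or when the behavior policy differs from the reference policy of the smoothing. Our upper bound concerns the global solution of the saddle-point problem and makes no claim about the cost of computing it.

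# Appendix

## A Properties of the Divergence

**Proof of Proposition 1.** The second derivative of $Y^qh(\log Y)$ is $Y^{q-2}(\mathcal Dh)(\log Y)$, where

$$\mathcal Dh:=h''+(2q-1)h'+q(q-1)h .$$

Put $u_0=2\log p$. Let $h_0(u)=e^{-(q-1)u}-e^{-qu}$ on $[0,u_0]$, and continue $h_0$ beyond $u_0$ by its tangent line.

On $[0,u_0]$ we have $\mathcal Dh_0=0$ and $h_0''(u)=e^{-qu}\big((q-1)^2e^u-q^2\big)$. Since $q/(q-1)=p$, this second derivative is nonpositive and vanishes at $u_0$. So $h_0$ is $C^2$ and concave.

At $u_0$, the identities $\mathcal Dh_0=0$ and $h_0''=0$ give

$$-\frac{h_0(u_0)}{h_0'(u_0)}=\frac{2q-1}{q(q-1)}=p-\frac1p .$$

The tangent line therefore decreases and reaches zero at $\Lambda(p)$, so $h_0>0$ on $(0,\Lambda(p))$. For $u\ge u_0$ we have $\mathcal Dh_0(u)=q(q-1)h_0'(u_0)(u-u_0)\le0$.

Since $B<\Lambda(p)$, the function

$$h(u):=h_0\Big(u+\frac{\Lambda(p)-B}2\Big)-\varepsilon e^u$$

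is positive on $[0,B]$ for small $\varepsilon>0$. It satisfies $h''\le-\varepsilon$. It also satisfies $\mathcal Dh\le0$, because $\mathcal De^u=q(q+1)e^u>0$. ∎

**Proof of Proposition 2.** For $d\in\mathbb R$ and $w>0$, let

$$\Gamma(d,w):=\frac{d_+^p}{w^{p-1}}=\sup_{t\ge0}\big\{pt^{p-1}d-(p-1)t^pw\big\}.$$

By the second expression, $\Gamma(d,w)$ is convex whenever $d$ is a convex function and $w$ is a positive concave function. With $X=e^x$ and $Y=e^y$, and using $q(p-1)=p$,

$$\psi(x,y)=\Gamma\big(y-x,\;h(y)\big)=\Gamma\big(Y\log(Y/X),\;Y^qh(\log Y)\big).$$

The function $Y\log(Y/X)$ is jointly convex, so Proposition 1 gives both convexity claims.

For (1), put $\bar r=r/(1-\gamma)\in[0,B]$. The argument on the left is $(1-\gamma)(\bar r,\bar r)+\gamma(x,y)$, and $\psi$ vanishes on the diagonal. Inequality (2) is Jensen's inequality in $(X,Y)$. ∎

**Proof of Theorem 3.** By Jensen's inequality and (1),

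$$\psi(\mathcal Tf,\mathcal Tg)(s,a)\le\gamma\,\mathbb E\big[\psi(V_f(s'),V_g(s'))\mid s,a\big].$$

Average over $\mu\pi_b$. Then $s'\sim\mu$, and (2) finishes the proof. ∎

**Proof of Proposition 4.** Run $\pi_b$ from $s_0\sim\mu$, and let $W_t=\prod_{i<t}e^{Q^*(s_i,a_i)-V^*(s_i)}$. The two concavity properties of $h$ give

$$h(V^*(s))\ge\mathbb E_{a\sim\pi_b}\big[e^{q(Q^*(s,a)-V^*(s))}h(Q^*(s,a))\big],$$

$$h(Q^*(s,a))\ge(1-\gamma)\min h+\gamma\,\mathbb E[h(V^*(s'))\mid s,a].$$

Hence $Z_t:=\gamma^t\,\mathbb E[W_t^qh(V^*(s_t))]$ satisfies $Z_t\ge Z_{t+1}+(1-\gamma)\gamma^t\,\mathbb E[W_{t+1}^q]\min h$. Summing over $t$ gives

$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb EW_{t+1}^q\le\frac{\max h}{\min h}.$$

Now $\mathbb E_{d^*}k=(1-\gamma)\sum_t\gamma^t\,\mathbb E[W_{t+1}k(s_t)]$, and each $s_t$ has law $\mu$. Hölder's inequality gives the claim. ∎

**Proof of Proposition 5.** We first show that there are $c_0,C_0>0$ with

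$$|\nabla\psi|^2\le C_0\psi,\qquad \psi(z')-\psi(z)-\nabla\psi(z)\cdot(z'-z)\ge c_0\,\psi(z)\,|z'-z|^2.\tag{5}$$

Write $z=(x,y)$, $z'=(x',y')$, $t=(y-x)/h(y)$ and $t'=(y'-x')/h(y')$. Both $|t|$ and $|t'|$ are at most $B/\min h$. If $t\le0$, then $\psi(z)=0$ and $\nabla\psi(z)=0$, so (5) is trivial. If $t>0$, then

$$\psi(z)=h(y)t^p,\qquad \nabla\psi(z)=\big(-pt^{p-1},\ pt^{p-1}-(p-1)t^ph'(y)\big).$$

The first part of (5) follows because $2p-2\ge p$. The left side of the second part equals

$$h(y')\Big[(t')_+^p-pt^{p-1}t'+(p-1)t^p\Big]+(p-1)t^p\Big[h(y)+h'(y)(y'-y)-h(y')\Big].$$

The second bracket is at least $\varepsilon(y'-y)^2/2$. For $t'\ge0$, Taylor's formula shows that the first bracket equals

$$p(p-1)(t'-t)^2\int_0^1(1-w)\big((1-w)t+wt'\big)^{p-2}dw\ \ge\ (p-1)t^{p-2}(t'-t)^2 .$$

For $t'<0$, it is at least $t^{p-1}|t'-t|$. As $t$ and $t'$ are bounded, it is at least $ct^p(t'-t)^2$ in both cases. Finally, $x=y-th(y)$ is Lipschitz in $(t,y)$, so $|z'-z|^2\le C\big((t'-t)^2+(y'-y)^2\big)$. This proves (5).

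Take $\kappa$ so small that $\kappa\psi\le1/2$. Then $\kappa\psi\le G\le\log2$ and $|\nabla G|^2\le4\kappa^2C_0\psi$. Decreasing $\kappa$, we can ensure $|\nabla G|^2\le\min\{1,c_0\}\,\kappa\psi$ and $B|\nabla G|\le1/2$. Convexity of $w\mapsto-\log(1-\kappa w)$ and (5) give

$$G(z')-G(z)\ge\frac{\kappa\big(\psi(z')-\psi(z)\big)}{1-\kappa\psi(z)}\ge\nabla G(z)\cdot(z'-z)+c_0\kappa\psi(z)|z'-z|^2,$$

which implies (3). ∎

## B Proof of the Lower Bound

### B.1 From One Stage to a Hard Family

Fix $0<B'<B$ such that $\bar\gamma:=1-(1-\gamma)B/B'$ is positive. A *stage at level* $u\in(0,B')$ is a finite-state MDP with the following properties:

- its discount factor is $\bar\gamma$, and its rewards are deterministic and lie in $[0,(1-\bar\gamma)B']=[0,(1-\gamma)B]$;
- it has an entry state and a terminal exit state;
- when the exit is assigned the value $u$, the optimal smoothed value of the entry is also $u$.

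Let $\rho\in(0,1)$ be the probability that $\pi_b$ reaches the exit from the entry. Let $\rho_*:=\mathbb E[\bar\gamma^{\,t_{\rm exit}}]$ under the optimal policy of the stage, with $\bar\gamma^\infty=0$.

**Lemma 9.** *If a stage has $\rho_*\ge\rho^{1/p}$, then conclusions 1–4 of Theorem 6 hold with the action set of the stage. The constant $c$ depends only on $p,B,B',u,\rho$ and a positive lower bound on $\bar\gamma$.*

*Proof.* Constants in this proof may depend on the listed quantities.

**Step 1: one track.** A track has discount factor $\bar\gamma$. Its start state $S$ repeats with probability $\bar\gamma$, and otherwise leads into $n\ge0$ copies of the stage placed in series. The last exit is a fork $F$. At $F$, half of the actions lead to an absorbing state $E_0$, and half lead to an absorbing state $E_1$.

The reward at $S$, $F$ and $E_0$ is $(1-\bar\gamma)u$. The reward at $E_1$ is $(1-\bar\gamma)(u+\sigma\zeta)$, where $\sigma\in\{-1,0,1\}$ and $\zeta=\min\{u,B'-u\}$. Let $v_\sigma^\pi$ be the smoothed value of $\pi$ at $S$, and let $v_\sigma$ be the optimal one.

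For $\sigma=0$, backward induction gives the value $u$ at $F$, at every entry, and at $S$. The optimal policy $\pi_0$ therefore acts in each copy as it does in the stage. Under $\pi_0$,

$$\omega:=\mathbb E[\bar\gamma^{\,t_F}]=\frac{\bar\gamma}{1+\bar\gamma}\,\rho_*^n\ge c\,\rho^{n/p}.\tag{6}$$

Let $\varphi(t)=\log\frac{1+e^t}2$. In track $\sigma$, the optimal value at $F$ is $u+\varphi(\sigma\bar\gamma\zeta)$. Following $\pi_0$ up to $F$ and acting optimally afterwards shows that $v_\sigma\ge u+\omega\,\varphi(\sigma\bar\gamma\zeta)$.

Values are monotone in the rewards, so $v_{-1}\le u$. The value of a fixed policy is affine in the rewards, so $v_1^\pi+v_{-1}^\pi=2v_0^\pi\le2u$. Put

$$g:=\varphi(\bar\gamma\zeta)+\varphi(-\bar\gamma\zeta)=2\log\cosh(\bar\gamma\zeta/2),$$

so that $0<g\le\varphi(\bar\gamma\zeta)$. We conclude that, for every $\pi$,

$$v_1-v_{-1}\ge g\omega,\qquad (v_1-v_1^\pi)+(v_{-1}-v_{-1}^\pi)\ge g\omega.\tag{7}$$

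**Step 2: restarts.** For $\sigma\in\{-1,1\}^D$, the MDP $M_\sigma$ has discount factor $\gamma$ and consists of $D$ tracks with signs $\sigma_1,\dots,\sigma_D$ and start states $S_1,\dots,S_D$. At each step, independently with probability $\chi:=1-\bar\gamma/\gamma$, the next state is replaced by a uniformly chosen start state. Note that $\gamma\chi=(1-\gamma)(B/B'-1)$.

A restart erases the past, so $\beta_k\le(1-\chi)^k$. The stationary distribution satisfies

$$\mu(S_j)=\frac1D\cdot\frac{\chi}{1-(1-\chi)\bar\gamma}\ge\frac cD .$$

Take $\mathcal F=\{Q^*_\sigma\}$. The kernel does not depend on $\sigma$, so the Bellman error of $Q^*_{\sigma'}$ in $M_\sigma$ is $R_\sigma-R_{\sigma'}$. There are $3^D$ such functions. This proves conclusions 1–3.

Restarts add a constant to the values of any policy. Indeed, if $\pi_j$ denotes the restriction of $\pi$ to track $j$, substitution in the Bellman equation of $\pi$ gives

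$$V^\pi_\sigma(S_j)=v^{\pi_j}_{\sigma_j}+\Big(\frac B{B'}-1\Big)\frac1D\sum_{l=1}^Dv^{\pi_l}_{\sigma_l}.$$

Hence the optimal policy of $M_\sigma$ is optimal in each track. Flipping $\sigma_j$ changes $V^*_\sigma(S_j)$ by at least $v_1-v_{-1}$. Also, $V^*_\sigma(S_j)-V^\pi_\sigma(S_j)\ge v_{\sigma_j}-v^{\pi_j}_{\sigma_j}$.

**Step 3: indistinguishability.** Extend the stationary path into the past, and split it into episodes at the restarts. The data meet the episode in progress at time 1 and, in expectation, at most $\chi T$ further episodes. Given the restart times, each episode reaches the fork of track $j$ with probability at most $\rho^n/D$. So the data visit the state $E_1$ of track $j$ with probability at most $(1+\chi T)\rho^n/D$.

Choose the smallest $n\ge0$ for which this bound is at most $1/2$. Since $(1-\gamma)T\ge D$,

$$\rho^n\ge\min\Big\{1,\frac{\rho D}{2(1+\chi T)}\Big\}\ge\frac{cD}{(1-\gamma)T}.\tag{8}$$

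Pair each $\sigma$ with the vector obtained by flipping $\sigma_j$. Use the same state-action path and the same internal randomness of the learner in both MDPs. With probability at least $1/2$, the two data sets coincide, and so do the outputs.

By (7), for uniformly random $\sigma$, the expected value error and the expected suboptimality at $S_j$ are each at least $g\omega/4$. Multiply by $\mu(S_j)$, sum over $j$, and apply (6) and (8). This proves conclusion 4. ∎

### B.2 Two Stages

**Proof of Theorem 6(a).** Choose $B'\in(\Lambda(p),B)$ and $u=2\log p$. For an integer $m\ge2$, let

$$Y_i=1+(p^2-1)\frac im,\qquad u_i=\log Y_i\quad(0\le i\le m),\qquad x=\frac{B'-u}{B'-u_{m-1}} .$$

The states are an entry with label $u$, a jackpot with label $B'$, and states $i=0,\dots,m$ with labels $u_i$. The jackpot and state $0$ are absorbing. State $m$ is the exit, and $u_m=u$. The other transitions are as follows.

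- From the entry, both actions lead to $m-1$ with probability $x$, and to the jackpot otherwise.
- From $i\in\{1,\dots,m-1\}$, one action leads to $i-1$ and the other to $i+1$.

Each reward is $1-\bar\gamma$ times the expected label of the next state.

The labels solve the smoothed Bellman equation. To see this, note that with the labels as values, each action value equals the expected next label. It remains to observe that $xu_{m-1}+(1-x)B'=u$ and $(Y_{i-1}+Y_{i+1})/2=Y_i$. So this is a stage at level $u$. Its optimal policy moves from $i$ to $i\pm1$ with probability $Y_{i\pm1}/(2Y_i)$, whatever $\bar\gamma$ is.

By the gambler's ruin formula, $\rho=x(1-1/m)$. Along any path from $m-1$ to the exit, the likelihood ratio of the optimal policy telescopes to $Y_m/Y_{m-1}$. Hence, as $\bar\gamma\uparrow1$,

$$\rho_*\uparrow\rho_1:=\rho\,Y_m/Y_{m-1}.$$

Put $a=1-p^{-2}$ and $\ell=B'-2\log p$. Then $Y_{m-1}/Y_m=1-a/m$, and as $m\to\infty$,

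$$m\log(1/\rho)\to1+\frac a\ell,\qquad m\log(1/\rho_1)\to1+\frac a\ell-a .$$

The condition $B'>\Lambda(p)$ says exactly that $\ell>pa$. Therefore

$$(p-1)\Big(1+\frac a\ell\Big)<(p-1)\Big(1+\frac1p\Big)=pa,\qquad\text{that is,}\qquad p\Big(1+\frac a\ell-a\Big)<1+\frac a\ell .$$

So we can fix $m$ with $\rho_1>\rho^{1/p}$. Then fix $\gamma_0$ such that $\bar\gamma\ge1/2$ and $\rho_*\ge\rho^{1/p}$ for all $\gamma\ge\gamma_0$. Lemma 9 applies. ∎

**Proof of Theorem 6(b).** For $B'\in(u,B)$ close to $B$, put $y=(1-\bar\gamma)B'+\bar\gamma u$ and $\rho=(e^u-1)/(e^y-1)$. At the entry, the actions in $[0,\rho]$ pay $(1-\bar\gamma)B'$ and lead to the exit. The other actions pay $0$ and lead to an absorbing state with reward $0$.

The value of the entry is $\log(\rho e^y+1-\rho)=u$, so this is a stage. Moreover,

$$\log(1/\rho)\ge y-u=(1-\bar\gamma)(B'-u),\qquad \rho_*=\bar\gamma\rho\, e^{y-u}\ge\bar\gamma(1-e^{-u}).$$

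As $B'\uparrow B$ we have $\bar\gamma\uparrow\gamma$. The condition on $p$ therefore gives $\rho_*\ge\rho^{1/p}$ for $B'$ close enough to $B$, and Lemma 9 applies. ∎

### B.3 Sharpness of the Coverage Bound

For $q<p_*/(p_*-1)$, boundedness of $\|d^*/\mu\|_q$ is the dual form of Proposition 4.

Now let $q>p_*/(p_*-1)$. Its conjugate exponent $p'$ is less than $p_*$. Use the two-action stage for some $p\in(p',p_*)$, with one track, $\sigma=0$, and restarts as above. Then $\mu(F)\le\rho^n$ and $d^*(F)\ge(1-\gamma)\mu(S)\,\omega$. By Hölder's inequality and (6),

$$\|d^*/\mu\|_q\ge\frac{d^*(F)}{\mu(F)^{1/p'}}\ge c(1-\gamma)\,\rho^{\,n/p-n/p'}\to\infty\qquad\text{as }n\to\infty .$$

## C Proof of the Upper Bound

Let $\iota=\log(4|\mathcal F|^2/\delta)$. Throughout, $\psi$ and $G$ are built with the exponent $\bar p$.

### C.1 Error along the Path

Fix $f,g\in\mathcal F$, and write

$$z_t=\big(f(s_t,a_t),g(s_t,a_t)\big),\qquad v_t=\big(V_f(s_t),V_g(s_t)\big),\qquad z_t'=(r_t,r_t)+\gamma v_{t+1}.$$

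Then $z_t'-z_t=(\Delta_t(f),\Delta_t(g))$. The function $G$ is convex and vanishes on the diagonal, so $G(z_t')\le\gamma G(v_{t+1})$ as in (1).

Let $\nu^i=-\partial_iG(f,g)\in\mathcal H$. Applying (3) to $(z_t,z'_t)$, summing, and using $0\le G\le1$ gives

$$\begin{aligned}L(f;\nu^1)+L(g;\nu^2)&\ge\sum_{t=1}^T\big[G(z_t)-\gamma G(v_{t+1})\big]\\&\ge(1-\gamma)\sum_{t=1}^TG(z_t)-\gamma\sum_{t=1}^T\big[G(v_t)-G(z_t)\big]-1.\end{aligned}\tag{9}$$

We use two exponential bounds.

*Actions.* Since $e^{-G}=1-\kappa\psi$, inequality (2) shows that $e^{G(v_t)-G(z_t)}$ has conditional mean at most 1 given the history up to $s_t$. By Markov's inequality, $\sum_t[G(v_t)-G(z_t)]\le\iota$ with probability at least $1-e^{-\iota}$.

*Transitions.* For $\nu\in\mathcal H$, the variable $\nu_t\Delta_t(Q^*)$ has conditional mean zero and absolute value at most $1/2$. Since $e^{w-w^2}\le1+w$ for $w\ge-1/2$, we have $\mathbb Ee^{L(Q^*;\nu)}\le1$. So $L(Q^*;\nu)\le\iota$ with probability at least $1-e^{-\iota}$.

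Take a union bound over $\mathcal H$, which has at most $2|\mathcal F|^2$ elements, and over all pairs $(f,g)$. With probability at least $1-\delta$, all these inequalities hold. By Assumption 1 and the definition of $\hat f$, we then also have $\max_\nu L(\hat f;\nu)\le\iota$.

Apply (9) to the pairs $(\hat f,Q^*)$ and $(Q^*,\hat f)$. In each case $(1-\gamma)\sum_tG(z_t)\le3\iota+1$. Adding the two bounds and using $G\ge\kappa\psi$ gives

$$\sum_{t=1}^T|\hat f-Q^*|^{\bar p}(s_t,a_t)\le\frac{C\iota}{1-\gamma}.\tag{10}$$

*The objective $L^0$.* Conditionally on the history up to $(s_t,a_t)$, the residual $\Delta_t(Q^*)$ is centered and lies in an interval of length $B$. Hoeffding's lemma gives $\mathbb E\exp(2L^0(Q^*;\nu)/B^2)\le1$ for every fixed $\nu$. With the same union bound, the maximum of $L^0$ over the dual class is thus at most $B^2\iota/2$, both for $Q^*$ and for the minimizer.

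For the same two pairs, the derivation of (9) and the bound $|\nabla G|^2\le G$ give

$$B^2\iota\ge L^0\big(f;(1-\gamma)\nu^1\big)+L^0\big(g;(1-\gamma)\nu^2\big)\ge(1-\gamma)^2\sum_tG(z_t)-2(1-\gamma)(\iota+1).$$

This yields (10) with $(1-\gamma)^2$ in the denominator. The rest of the proof is the same for both objectives.

### C.2 From the Path to the Stationary Distribution

Let $X_f=(|f-Q^*|/B)^{\bar p}\in[0,1]$ and $n=\lfloor T/\tau\rfloor\ge T/(2\tau)$. For each offset $j\in\{1,\dots,\tau\}$, consider the $n$ state-action pairs at times $j,j+\tau,\dots,j+(n-1)\tau$. By the blocking lemma (Yu, 1994), their joint law is within $(n-1)\beta_\tau\le\delta$ in total variation of the law of $n$ independent draws from $\mu\pi_b$.

Call the offset *good* if, for every $f\in\mathcal F$, the sum of $X_f$ over these times is at least $\frac n2\mathbb EX_f-\iota$. We have $\mathbb Ee^{-X_f}\le e^{-\mathbb EX_f/2}$. So, by Markov's inequality for the independent draws, an offset fails to be good with probability at most $|\mathcal F|e^{-\iota}+\delta\le2\delta$.

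By Markov's inequality again, at least half of the offsets are good with probability at least $1-4\delta$. On that event, for all $f\in\mathcal F$,

$$\mathbb EX_f\le\frac8T\sum_{t=1}^TX_f(s_t,a_t)+\frac{4\tau\iota}T .$$

Combining this with (10), and applying (2) in both orders, we obtain with probability at least $1-5\delta$

$$\|\hat f-Q^*\|_{\bar p}^{\bar p}+\|V_{\hat f}-V^*\|_{\bar p}^{\bar p}\le C\epsilon_T.\tag{11}$$

This proves the first claim of Theorem 7.

### C.3 Regret

Write $\hat\pi=\pi_{\hat f}$, $\hat A=\hat f-V_{\hat f}$ and $A^*=Q^*-V^*$. Both $\hat A$ and $A^*$ take values in $[-B,B]$. Define

$$k(s):=\mathrm{KL}(\hat\pi\|\pi^*)(s)+\mathrm{KL}(\pi^*\|\hat\pi)(s)=\mathbb E_{a\sim\pi_b}\big[(e^{\hat A}-e^{A^*})(\hat A-A^*)\big].$$

Then $k(s)\le e^B\,\mathbb E_{a\sim\pi_b}(\hat A-A^*)^2$, and in particular $k\le C$. Since $2p\ge\bar p$, Jensen's inequality and (11) give $\|k\|_p^p\le C\epsilon_T$. Proposition 4, applied with the exponent $p$, yields

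$$\mathbb E_{d^*}k\le C\epsilon_T^{1/p}.\tag{12}$$

Substituting $R=V^*+\log(\pi^*/\pi_b)-\gamma PV^*$ in the definition of $V^{\hat\pi}$ and telescoping gives

$$\|V^*-V^{\hat\pi}\|_1=\frac{\mathbb E_{d^{\hat\pi}}\mathrm{KL}(\hat\pi\|\pi^*)}{1-\gamma}\le\frac{\mathbb E_{d^{\hat\pi}}k}{1-\gamma}.\tag{13}$$

It remains to pass from $d^{\hat\pi}$ to $d^*$. Each occupancy is the law of the state at an independent geometric time. The Hellinger–KL inequality, data processing and the chain rule give

$$\int\big(\sqrt{d^{\hat\pi}}-\sqrt{d^*}\big)^2\le\mathrm{KL}(d^*\|d^{\hat\pi})\le\frac{\mathbb E_{d^*}k}{1-\gamma}.$$

Since $d^{\hat\pi}\le2d^*+2\big(\sqrt{d^{\hat\pi}}-\sqrt{d^*}\big)^2$ and $k\le C$, we get $\mathbb E_{d^{\hat\pi}}k\le C\,\mathbb E_{d^*}k/(1-\gamma)$. Together with (12) and (13), this proves the second claim of Theorem 7. ∎
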